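\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{Defending SVMs Against Poisoning Attacks:\\ The Optimal Hardness Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that training data in the unit ball can be separated with margin $\gamma$. A soft-margin support vector machine (SVM) then tolerates a poisoned fraction of order $\gamma$. We prove that no efficient method for training a linear classifier has a better exponent, unless P$=$NP. For every fixed $\epsilon>0$, it is NP-hard to find a halfspace that is correct on more than a $1/2+\epsilon$ fraction of $n$ points, even if deleting $n^\epsilon$ of them leaves margin $\gamma=1/n$. Hence the number of outliers is NP-hard to approximate within $(1/\gamma)^{1-\epsilon}$, however much of the margin one gives up. Ding, Yang and Huang had excluded a fully polynomial-time approximation scheme for the margin. Hardness within some small power of $1/\gamma$ was known under the Sliding Scale Conjecture. We also show that polynomial kernels of fixed degree do not improve the exponent. The reductions are deterministic. They rest on a gluing theorem for sparse signed measures that is stable under $\ell_1$ errors.
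\end{abstract}

\section{Introduction}
\label{sec-intro}

Training sets are often collected from sources that the learner does not control. In a \textbf{poisoning attack}, an adversary uses this to insert a few points that damage the trained model. SVMs are known to be vulnerable to such attacks \citep{BNL12}. A defense may filter the data before training, or it may train with a robust objective. In both cases one would like to know how many poisoned points a polynomial-time defense can withstand.

\citet{DYH21} studied the problem of deleting $z$ of the $n$ input points so that the remaining margin is as wide as possible. They proved that it is NP-complete already for one class, and that it admits no fully polynomial-time approximation scheme unless P$=$NP. Their gap in the margin is a factor $1-\Theta(1/d)$ in dimension $d$, and it concerns algorithms that delete exactly $z$ points.

Stronger lower bounds come from the literature on agnostic learning. Without a margin requirement, the number of misclassified points is hard to approximate \citep{ABSS97,AK98}. \citet{FGKP09} and \citet{GR09} showed that it is NP-hard to distinguish accuracy $1-\epsilon$ from accuracy $1/2+\epsilon$. \citet{BGS18} extended this to classifiers given by polynomials of fixed degree.

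The problem changes when the points lie in the unit ball and the inliers have margin $\gamma$. A hyperplane with $O(z/\gamma)$ errors can then be found efficiently (see Remark~\ref{rem-opt}), and \citet{LS11} gained a further factor $\sqrt{\log(1/\gamma)}$. The strongest worst-case lower bounds on this ratio that we know of are due to \citet{DKM19}. Assuming NP$\neq$RP, they exclude the ratio $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$. Assuming also the Sliding Scale Conjecture, they exclude $(1/\gamma)^c$ for some constant $c>0$.

Polynomial gaps have recently been proved for related problems on codes and lattices. After the result of \citet{OAI26} on the closest vector problem, \citet{Song26} obtained the factor $n^{1-\epsilon}$ for the binary nearest codeword problem. \citet{HS26} obtained it for the minimum distance of a code over any field, including $\R$. These coding theorems count nonzero coordinates, however small. \textbf{A margin requires more}: many coordinates must exceed a definite threshold, and the size of that threshold determines $\gamma$.

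\subsection{Our Contributions}
\label{sec-contribution}

\textbf{(i).} We determine the optimal exponent for SVM with outliers (Section~\ref{sec-hard}). It is NP-hard to distinguish instances with $n^\epsilon$ outliers and margin $1/n$ from instances on which every halfspace errs on nearly half of the points. So a poisoned fraction $\gamma^{1-\epsilon}$ defeats every efficient defense that outputs a linear classifier, while a small constant multiple of $\gamma$ can be tolerated. Compared with \citet{DYH21}, we exclude every approximation factor for the margin, even for algorithms that delete almost half of the data. Compared with \citet{DKM19}, we remove the Sliding Scale Conjecture and raise $c$ to $1-\epsilon$. The same threshold $\gamma^{1-\epsilon}$ holds for polynomial kernels of fixed degree. This strengthens the theorem of \citet{BGS18}, which has a constant noise rate.

\textbf{(ii).} The main step is a hardness theorem for \emph{approximately} sparse real vectors (Theorem~\ref{the-gap}, proved in Section~\ref{sec-gap}). It uses signed tables with consistent marginals, which go back to the super-assignments of \citet{DKRS03}. The closest earlier technique is that of \citet{HS26}. They also place tables on planes, choose restrictions that are almost injective on small sets, and follow labels through unique matches. Our additions are a gluing theorem whose $\ell_1$ error does not depend on the norms of the tables, and a recursion that shrinks the tables while losing only a fixed polynomial factor in that error. We also use the fact that lossless expanders preserve the $\ell_1$ norm of sparse vectors \citep{BGIKS08}, and the comparison of planes from low-degree and tensor-code testing \citep{RS97,BS06}.

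\section{Preliminaries}
\label{sec-pre}

Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm. Input points are rational and are counted with multiplicity.

\begin{definition}[\textbf{SVM with Outliers}, following \citealp{DYH21}]
The input consists of $P^+,P^-\subset\R^d$, with $n$ points in total, and an integer $z$. The goal is to delete $z$ points and to choose a unit vector $w$ and an offset $b$ that maximize the margin $\gamma$, subject to $\ip{w}{p}\geq b+\gamma$ on the rest of $P^+$ and $\ip{w}{p}\leq b-\gamma$ on the rest of $P^-$. In the one-class problem there is a single set $P$, and the constraint is $\ip{w}{p}\geq\gamma$.
\end{definition}

A halfspace is \emph{correct} on the points of $P^+$ that it contains and on the points of $P^-$ that it does not contain.

\textbf{Tables.} Let $F$ be a finite vector space over $\F_2$. A \emph{value} of $F$ is a linear map $F\to\F_2$, and $F^*$ is the set of values. A \emph{table} on $F$ is a function $\mu:F^*\to\R$, possibly with negative entries. It is \emph{$s$-sparse} if it has at most $s$ nonzero entries. For a map $T$ defined on $F^*$, put $(T_*\mu)(y)=\sum_{T(v)=y}\mu(v)$. This operation increases neither the $\ell_1$ norm nor the size of the support. If $T$ is restriction to a subspace $G$, we call $T_*\mu$ the \emph{marginal} $\mu[G]$.

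The \emph{decoder} $\dec_{\mu,G}:G^*\to F^*$ sends each value of $G$ to an extension $v$ with the largest $|\mu(v)|$, breaking ties in a fixed order. Put
\[
\loss(\mu,G)=\sum_{v:\ \dec_{\mu,G}(v|_G)\neq v}|\mu(v)|.
\]
No other map $G^*\to F^*$ gives a smaller sum, since a map recovers at most one extension of each value. For $G'\subseteq G\subseteq F$ we have
\begin{gather}
\big\|(\dec_{\mu,G})_*(\mu[G])-\mu\big\|_1\leq 2\loss(\mu,G),\label{for-l1}\\
\big\|\,|\mu|[G]-|\mu[G]|\,\big\|_1=\|\mu\|_1-\|\mu[G]\|_1\leq 2\loss(\mu,G),\label{for-l2}\\
\loss(\mu,G')\leq\loss(\mu,G)+\loss(|\mu|[G],G').\label{for-l3}
\end{gather}
Indeed, in (\ref{for-l1}) only wrongly decoded entries move. The equality in (\ref{for-l2}) holds because $|\mu|[G]\geq|\mu[G]|$ entrywise, and the inequality follows from (\ref{for-l1}). For (\ref{for-l3}), compose the two decoders.

\begin{definition}[\textbf{Lossless Family}]
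Subspaces $R_1,\dots,R_K$ of $F$ are $(\Lambda,\delta)$-lossless for $F$ if $\E_i\loss(\mu,R_i)\leq\delta\|\mu\|_1$ for every $\Lambda$-sparse table $\mu$ on $F$, where $i$ is uniform.
\end{definition}

Enlarging the $R_i$ preserves this property. If $\delta\leq1/4$, then by (\ref{for-l2}) every $\Lambda$-sparse $\mu$ satisfies
\begin{equation}
\|\mu\|_1\leq 2\,\E_i\|\mu[R_i]\|_1.\label{for-rip}
\end{equation}

\textbf{Tables from vectors.} Let $\Omega$ be a union of subspaces of an $\F_2$-vector space. For a subspace $F\subseteq\Omega$ and $v\in F^*$, let $t_{F,v}\in\R^\Omega$ have the entry $(-1)^{v(\chi)}/|F|$ at each $\chi\in F$, and zeros elsewhere. Thus $\|t_{F,v}\|=|F|^{-1/2}$. Every $w\in\R^\Omega$ defines tables
\[
\mu^w_F(v)=\ip{w}{t_{F,v}}.
\]
By orthogonality of characters, $\mu^w_F[G]=\mu^w_G$ for $G\subseteq F$. In particular, the entries of $\mu^w_F$ sum to the coordinate $w_0$. For a value $a$ of the ambient space, put $w^a=((-1)^{a(\chi)})_{\chi\in\Omega}$. Then $\mu^{w^a}_F$ equals $1$ at $a|_F$ and $0$ elsewhere.

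\section{The Hardness of SVM with Outliers}
\label{sec-hard}

The following is our main result.

\begin{theorem}
\label{the-hard}
Fix $\epsilon\in(0,1/2)$. Let $P^+$ and $P^-$ each consist of $n/2$ points in the unit ball of $\R^d$, where $d\leq n$, and let $P=P^+\cup(-P^-)$. It is NP-hard, under deterministic many-one reductions, to distinguish the following cases.
\begin{description}
\item[Yes:] Some unit vector $w$ has $\ip{w}{p}\geq1/n$ for all but at most $n^\epsilon$ points $p\in P$.
\item[No:] Every open or closed halfspace, with any offset, is correct on at most $(1/2+\epsilon)n$ points of $(P^+,P^-)$. In particular, every $w$ has $\ip{w}{p}>0$ for at most $(1/2+\epsilon)n$ points $p\in P$.
\end{description}
\end{theorem}

The theorem covers both the two-class instance $(P^+,P^-)$ and the one-class instance $P$.

We reduce from a 3-SAT formula $\Gamma$ with $N$ variables and at most $N$ clauses. By adding unused variables, we always assume that $N$ exceeds a sufficiently large constant, which depends only on the fixed parameters. The starting point is the next theorem, proved in Section~\ref{sec-gap}.

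\begin{theorem}
\label{the-gap}
Fix an integer $\kappa\geq2$. From $\Gamma$ one can compute in polynomial time a power of two $Q$ with $N\leq Q\leq N^{O(\kappa)}$, a family $\mathcal F$ of at most $Q$ subspaces of $\F_2^{8N}$ with $q=Q^{\kappa+5}$ elements each, and a rational linear subspace $\mathcal L\subseteq\R^\Omega$, where $\Omega=\bigcup\mathcal F$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma$ is satisfiable, then $w^a\in\mathcal L$ for some value $a$ of $\F_2^{8N}$.
\item[(b)] If $\Gamma$ is unsatisfiable, $w\in\mathcal L$ and $w_0=1$, then for some $F\in\mathcal F$ the table $\mu^w_F$ has $\ell_1$ distance more than $1/Q$ from every $Q^{\kappa-1}$-sparse table.
\end{enumerate}
\end{theorem}

To obtain training points, we take random combinations of table entries and turn each into a pair of nearby points with opposite labels. This follows the general plan of \citet{FGKP09} and \citet{GR09}.

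Fix an integer $m$ with $1/m+(13/16)^m\leq\epsilon/2$, and apply Theorem~\ref{the-gap} with an odd $\kappa\geq(40m+11)/\epsilon$. Then $\sqrt q$ is an integer. Identify each $F^*$, $F\in\mathcal F$, with $\F_2^{\log q}$. We use two standard sample spaces.
\begin{itemize}
\item \citet{AGHP92} construct, in time polynomial in $r/\xi$, a multiset of $O((r/\xi)^2)$ elements of $\F_2^r$ on which every nontrivial character has mean at most $\xi$ in absolute value. Let $B$ be this multiset for $r=\log q$ and $\xi=Q^{-4}$. Then $|B|\leq Q^9$.
\item Let $\Sigma$ be a $4$-wise independent multiset of $Q^{40}$ sign vectors indexed by $\mathcal F\times B$. It is obtained by evaluating the polynomials of degree at most three over $\F_{Q^{10}}$ at distinct points and keeping one bit of each result.
\end{itemize}
For $\alpha\in\F_2^{\log q}$ and $\sigma\in\Sigma$, put
\[
g_{\alpha,\sigma}=\sum_{F\in\mathcal F}\sum_{\beta\in B}\sigma_{F,\beta}\,t_{F,\alpha+\beta}.
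\]
Let $\Pi$ be the orthogonal projection onto $\mathcal L$, let $e_0\in\R^\Omega$ be the unit vector at the coordinate $0$, and let $\tau=1/(4Qq)$. Define
\[
u=\frac{\sqrt q}{Q^{11}}\,\Pi(\tau e_0),\qquad
h=\frac{\sqrt q}{Q^{11}}\,\Pi\Big(\sum_{i=1}^m c_i\,g_{\alpha,\sigma^i}\Big).
\]
Let $H$ be the multiset of these vectors $h$, over all $\alpha$, all $\sigma^1,\dots,\sigma^m\in\Sigma$ and all $c_1,\dots,c_m\in\{1,\dots,m\}$. Then $|H|=m^mQ^{40m}q$, and the dimension is $d=|\Omega|\leq Qq\leq|H|$. All the vectors are rational and computable in polynomial time. Since $\|g_{\alpha,\sigma}\|\leq Q^{10}/\sqrt q$, we have $\|h\|+\|u\|\leq(m^2+1)/Q\leq1$.

\begin{lemma}
\label{lem-test}
If $\Gamma$ is satisfiable, some unit vector $w$ has $\ip{w}{u}\geq1/|H|$ and is orthogonal to all but at most $|H|^\epsilon/2$ members of $H$. If $\Gamma$ is unsatisfiable, then for all $w$ with $\ip{w}{u}\neq0$ and all $b\in\R$,
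\[
\Pr_{h\in H}\big[\,|\ip{w}{h}-b|\leq|\ip{w}{u}|\,\big]\leq\epsilon.
\]
\end{lemma}

\begin{proof}
\textbf{First, let $\Gamma$ be satisfiable.} Take $w=w^a/\sqrt d\in\mathcal L$. Then
\[
\ip{w}{u}=\frac{\tau\sqrt q}{Q^{11}\sqrt d}\geq\frac{1}{4Q^{12.5}q}\geq\frac1{|H|}.
\]
Also $\ip{w}{g_{\alpha,\sigma}}=0$ unless $\alpha+\beta=a|_F$ for some $F$ and $\beta$. This leaves at most $Q^{10}$ exceptional choices of $\alpha$. They account for at most $m^mQ^{40m+10}\leq q^\epsilon/2\leq|H|^\epsilon/2$ members of $H$.

\textbf{Second, let $\Gamma$ be unsatisfiable.} Replacing $w$ by $\Pi w$ and rescaling $(w,b)$, we may assume that $w\in\mathcal L$ and $w_0=1$. The event in question becomes
\begin{equation}
\Big|\sum_{i=1}^m c_i\ip{w}{g_{\alpha,\sigma^i}}-b'\Big|\leq\tau\label{for-event}
\end{equation}
for some fixed $b'$. Take $F$ from Theorem~\ref{the-gap}(b), and let $S=\{v:|\mu^w_F(v)|>4\tau\}$. The entries outside $S$ have $\ell_1$ norm at most $4\tau q=1/Q$. Hence $|S|>Q^{\kappa-1}$, so $S$ has density $p>Q^{-6}$.

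For uniform $\alpha$, the quantity $\Pr_{\beta\in B}[\alpha+\beta\in S]$ has mean $p$. By Parseval's identity its variance is at most $Q^{-8}p$. So by Chebyshev's inequality, $\alpha+B$ misses $S$ with probability at most $Q^{-2}$.

Fix an $\alpha$ for which $\alpha+B$ meets $S$, and put $Y=\ip{w}{g_{\alpha,\sigma}}$. By $4$-wise independence, $\E Y^2>16\tau^2$ and $\E Y^4\leq3(\E Y^2)^2$. The Paley--Zygmund inequality gives $\Pr[|Y|>2\tau]\geq3/16$. Thus, except with probability $(13/16)^m$, some $i$ has $|\ip{w}{g_{\alpha,\sigma^i}}|>2\tau$. Once the other coefficients are fixed, at most one choice of this $c_i$ satisfies (\ref{for-event}). The total probability is at most $Q^{-2}+(13/16)^m+1/m\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-hard}]
Put $P^+=\{h+u:h\in H\}$ and $P^-=\{h-u:h\in H\}$, so $n=2|H|$. If $\Gamma$ is satisfiable, Lemma~\ref{lem-test} gives margin $2/n$ on all but at most $n^\epsilon$ points.

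Let $\Gamma$ be unsatisfiable, and consider a halfspace $\{x:\ip{w}{x}>b\}$ or $\{x:\ip{w}{x}\geq b\}$. If it is correct on both $h+u$ and $h-u$, then $\ip{w}{u}>0$ and $|\ip{w}{h}-b|\leq\ip{w}{u}$. This happens for at most $\epsilon|H|$ pairs. So the halfspace is correct on at most $(1+\epsilon)|H|\leq(1/2+\epsilon)n$ points.\footnote{Repeated points can be avoided. If $u=0$, then $\Gamma$ is unsatisfiable. Otherwise replace each point $h\pm u$ by $h\pm\theta u$, choosing $\theta$ greedily for each point from $2n$ equally spaced numbers in $[1/2,1]$. The same proof applies, with margin $1/n$.}
\end{proof}

In the terminology of \citet{DKM19}, an \emph{$\alpha$-agnostic proper learner} receives labeled samples from the unit ball. With probability $9/10$ it returns a halfspace of error at most $\alpha\cdot\mathrm{OPT}_\gamma+\xi$, where $\mathrm{OPT}_\gamma$ is the least $\gamma$-margin error of a halfspace through the origin.

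\begin{corollary}
\label{cor-ratio}
Fix $\epsilon\in(0,1/2)$. Unless P$=$NP, no polynomial-time algorithm for one-class or two-class SVM with outliers always achieves a positive margin after deleting at most $z\cdot\max\{n,d,1/\gamma\}^{1-\epsilon}$ points, even on instances in the unit ball whose optimal margin is at least $\gamma=1/n$. Unless NP$=$RP, no $(1/\gamma)^{1-\epsilon}$-agnostic proper learner runs in time $\mathrm{poly}(d,1/\gamma,1/\xi)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{the-hard} with $\epsilon/2$ and put $z=\lfloor n^{\epsilon/2}\rfloor$. On a Yes instance the algorithm finds a halfspace with at most $n^{1-\epsilon/2}<n/4$ errors. A No instance has no such halfspace. For the learner, use the uniform distribution on the labeled points, with $\gamma=1/(2n)$ and $\xi=1/10$. On a Yes instance the promised error is at most $2n^{-\epsilon/2}+1/10<1/4$, and this can be checked.
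\end{proof}

\begin{remark}
\label{rem-opt}
\textbf{(i)} The exponent of $\gamma$ is optimal, by the standard hinge-loss argument. Suppose that deleting $z\geq1$ points of $P$ leaves margin $\gamma$. The convex function $\sum_{p\in P}\max\{0,\gamma-\ip{w}{p}\}$ then has minimum at most $2z$ on the unit ball. A vector $w$ of value at most $3z$ can be found in polynomial time, and it has $\ip{w}{p}\geq\gamma/2$ on all but at most $6z/\gamma$ points. An offset is handled by appending a constant coordinate, which costs a constant factor in $\gamma$.

\textbf{(ii)} Accuracy $1/2$ is trivial to achieve. Also, $n^\epsilon$ cannot be replaced by $n^{o(1)}$ unless NP has subexponential-time algorithms, since one can try all sets of outliers.
\end{remark}

\subsection{Polynomial Kernels}
\label{sec-kernel}

A defender might fit a more flexible classifier to linearly separable inliers. For polynomial kernels of fixed degree, the threshold stays the same.

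\begin{theorem}
\label{the-kernel}
Fix $\epsilon\in(0,1/2)$ and an integer $k\geq1$. Given $n$ labeled points in the unit ball and a number $\gamma=\Omega_{k,\epsilon}(1/n)$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] A hyperplane through the origin has margin $\gamma$ on all but at most $\gamma^{1-\epsilon}n$ points.
\item[No:] Every classifier that depends only on the signs of $k$ real polynomials of degree at most $k$ is correct on at most $(1/2+\epsilon)n$ points.
\end{description}
This remains true if $\gamma$ is required to be smaller than any given positive constant.
\end{theorem}

The proof replaces one argument of a multilinear form at a time by a fresh random vector, in the spirit of the strong anticoncentration of \citet{Kane12}.

\begin{proof}
Let $T=(k+1)^{k+1}$, which bounds the number of monomials of degree at most $k$ in $k+1$ variables. Put $\epsilon'=\epsilon/(2kT)$ and $M=\lceil2k^2/\epsilon\rceil$.

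Consider a polynomial $\psi$ of degree at most $k$ in $k$ variables whose largest coefficient has absolute value $1$. By the Schwartz--Zippel lemma it has at most $kM^{k-1}$ zeros in the grid $\{1,\dots,M\}^k$. So the $(kM^{k-1}+1)$-th smallest value of $|\psi|$ on the grid is a positive continuous function of $\psi$. By compactness it is at least a constant $\theta_0>0$. Fix a rational $\theta\in(0,1)$ with $\theta\,T\,k!\,M^k<\theta_0$.

Take $H$ and $u$ from Lemma~\ref{lem-test} with parameter $\epsilon'$. For all $h_1,\dots,h_k\in H$ and all $c$ in the grid, create the two points
\[
\frac1{kM}\Big(\sum_{i=1}^k c_ih_i\pm\theta u\Big)
\]
with labels $\pm$. Put $\gamma=\theta/(kM|H|)$. If $\Gamma$ is satisfiable, the vector of Lemma~\ref{lem-test} has margin $\gamma$ outside a fraction $k|H|^{\epsilon'-1}\leq\gamma^{1-\epsilon}$ of the points.

Let $\Gamma$ be unsatisfiable, and let $f$ have degree at most $k$. Absorb the factor $1/(kM)$ into $f$, and write $f(x)=\sum_rf_r(x,\dots,x)$ with symmetric $r$-linear forms $f_r$. For independent uniform $h_i$, put $\varphi(c,t)=f(\sum_ic_ih_i+tu)$. Let $J(a,j)$ be the value of $f_{|a|+j}$ on $a_i$ copies of each $h_i$ and $j$ copies of $u$. The coefficient of $c^at^j$ in $\varphi$ is $J(a,j)$ times an integer between $1$ and $k!$.

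If $j\geq1$, then $|a|<k$, so there is a first index $i$ with $a_i=0$. Let $a'$ be $a$ with this entry raised to $1$. Freeing one copy of $u$ in $J(a,j)$ gives a linear form that does not depend on $h_i$. Lemma~\ref{lem-test} with $b=0$ therefore gives $|J(a,j)|\leq|J(a',j-1)|$, except with probability $\epsilon'$. Except with probability $T\epsilon'$, all these inequalities hold. Then every coefficient of $\varphi$ is at most $k!A$ in absolute value, where $A$ is the largest absolute coefficient of $\varphi(c,0)$.

If $A=0$, then $\varphi=0$. Otherwise, for all but a $k/M$ fraction of the grid,
\[
|\varphi(c,\pm\theta)-\varphi(c,0)|\leq\theta\,T\,k!\,M^kA<\theta_0A\leq|\varphi(c,0)|.
\]
So $f$ has different signs on the two points of a random pair with probability at most $T\epsilon'+k/M\leq\epsilon/k$. A classifier built from $k$ such polynomials is thus correct on both points for at most an $\epsilon$ fraction of the pairs.
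\end{proof}

\section{The Sparsity Gap}
\label{sec-gap}

It remains to prove Theorem~\ref{the-gap}. Section~\ref{sec-glue} shows how to assemble nearly consistent sparse tables into one sparse table on a larger space. Section~\ref{sec-rec} applies this recursively. Throughout, put
\[
\omega=\lceil300\kappa\log N\rceil,\qquad Q=2^\omega,\qquad\Lambda=Q^\kappa,\qquad\rho=(\kappa+2)\omega.
\]

\subsection{A Gluing Theorem}
\label{sec-glue}

\begin{definition}[\textbf{Cube}]
Let $D\geq1400$. A $D$-cube on an $\F_2$-vector space $V$ consists of three families $(X_i)$, $(Y_j)$, $(Z_k)$ of $K$ subspaces each, called planes, with the following properties.
\begin{enumerate}
\item[(C1)] Let $F$ be $V$, a plane, or the intersection of two planes from different families. For each family not used in forming $F$, the intersections of $F$ with its $K$ members are $(\Lambda,D^{-2})$-lossless for $F$.
\item[(C2)] Let $v\in Z_k^*$ for some $k$. For all $i$ and $j$, let $x_i\in X_i^*$ and $y_j\in Y_j^*$ agree with $v$ on $X_i\cap Z_k$ and $Y_j\cap Z_k$ respectively. Let $\theta$ be the fraction of pairs $(i,j)$ for which $x_i$ and $y_j$ disagree on $X_i\cap Y_j$. Then some value of $V$ extends $x_i$ for all but at most a $D\theta$ fraction of the indices $i$.
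\end{enumerate}
\end{definition}

Tables $\mu_P$ on the planes are \emph{$\eta$-consistent} if $\|\mu_P[P\cap P']-\mu_{P'}[P\cap P']\|_1\leq\eta$ for all planes $P,P'$ from different families. For a table $\lambda$ on $V$, put
\[
\err(\lambda)=\E_i\|\mu_{X_i}-\lambda[X_i]\|_1.
\]

\begin{theorem}
\label{the-glue}
Let the planes of a $D$-cube carry $\eta$-consistent $s$-sparse tables, where $s$ is a positive integer with $5s\leq\Lambda$. Let $\lambda$ minimize $\err$ among the $2s$-sparse tables on $V$. Then $\|\mu_{Y_j}-\lambda[Y_j]\|_1\leq3000D\eta$ for every $j$.
\end{theorem}

\begin{remark}
The minimum exists, since it is a distance to a finite union of linear subspaces. Two features of the theorem matter later. The table $\lambda$ is defined from the family $(X_i)$ alone. Also, the bound does not involve the norms of the tables, over which we have no control.
\end{remark}

We first prove a weaker statement that does involve the norms.

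\begin{lemma}
\label{lem-contract}
Let the planes of a $D$-cube carry $\eta$-consistent $s$-sparse tables, where $s\leq\Lambda$, and put $a=\E_i\|\mu_{X_i}\|_1$. Then every plane $P$ of the second or third family has $\|\mu_P\|_1\leq2(a+\eta)$. Moreover, some $s$-sparse table $\lambda$ on $V$ has $\err(\lambda)\leq100(D\eta+a/D)$.
\end{lemma}

\begin{proof}
By (C1) and (\ref{for-rip}), $\|\mu_P\|_1\leq2\E_i\|\mu_P[P\cap X_i]\|_1\leq2(a+\eta)$. This is the first claim.

Put $\zeta=\eta+a/D^2$. Choose planes $X,Y,Z$ independently and uniformly from the three families, and put $G=X\cap Y\cap Z$. Let $P,P'$ be any two of them, and put $W=P\cap P'$. By (C1) and (\ref{for-l3}),
\begin{equation}
\E\loss(\mu_P,W)\leq2\zeta,\qquad\E\loss(\mu_P,G)\leq4\zeta.\label{for-loss}
\end{equation}
Define $T_{PP'}:P^*\to P'^*$ by $T_{PP'}(v)=\dec_{\mu_{P'},W}(v|_W)$. It always agrees with $v$ on $W$. By (\ref{for-l1}),
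\begin{equation}
\E\|(T_{PP'})_*\mu_P-\mu_{P'}\|_1\leq\eta+4\zeta\leq5\zeta.\label{for-push}
\end{equation}
By (\ref{for-l2}), $\E\big\||\mu_P|[W]-|\mu_{P'}|[W]\big\|_1\leq\eta+8\zeta$. The tables $\mu_{P'}$ and $|\mu_{P'}|$ have the same decoder and the same loss. So (\ref{for-l1}) also gives
\begin{equation}
\E\big\|(T_{PP'})_*|\mu_P|-|\mu_{P'}|\big\|_1\leq13\zeta.\label{for-abs}
\end{equation}

We now compare the two maps $S_1=T_{ZY}$ and $S_2=T_{XY}\circ T_{ZX}$ from $Z^*$ to $Y^*$. By (\ref{for-abs}), they carry $|\mu_Z|$ to tables at expected distance at most $13\zeta$ and $26\zeta$ from $|\mu_Y|$. Both preserve the restriction to $G$. Hence if $S_1(v)\neq S_2(v)$, at least one of these two values is wrongly decoded by $\dec_{\mu_Y,G}$. With (\ref{for-loss}) we get
\[
\E\sum_{v:\ S_1(v)\neq S_2(v)}|\mu_Z(v)|\leq(4+13)\zeta+(4+26)\zeta=47\zeta.
\]

For $v\in Z^*$, apply (C2) to $x_i=T_{ZX_i}(v)$ and $y_j=T_{ZY_j}(v)$. Let $\theta_Z(v)$ be the fraction of disagreeing pairs, and let $\Phi_Z(v)\in V^*$ be the resulting value. Whenever $S_1(v)=S_2(v)$, the corresponding $x_i$ and $y_j$ agree. Therefore $\E_Z\sum_v|\mu_Z(v)|\theta_Z(v)\leq47\zeta$.

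The table $\lambda_Z=(\Phi_Z)_*\mu_Z$ is $s$-sparse. Its marginal on $X$ differs from $(T_{ZX})_*\mu_Z$ only through those $v$ for which $\Phi_Z(v)$ does not extend $T_{ZX}(v)$. By (\ref{for-push}),
\[
\E_Z\err(\lambda_Z)\leq5\zeta+2D\cdot47\zeta\leq100D\zeta.
\]
Some choice of $Z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-glue}]
Put $a=\err(\lambda)$. The residual tables $\mu_P-\lambda[P]$ are $3s$-sparse and $\eta$-consistent. Apply Lemma~\ref{lem-contract} to them and add the resulting table to $\lambda$. This gives a $5s$-sparse table $\nu$ with
\[
\err(\nu)\leq100(D\eta+a/D).
\]

Let $\nu'$ keep the $2s$ entries of $\nu$ of largest absolute value. We claim that $\|\nu-\nu'\|_1\leq6\err(\nu)$. We may assume that $\nu\neq\nu'$. Let $r$ be the smallest absolute value kept, so that $\|\nu-\nu'\|_1\leq3sr$. Let $c_i$ count the elements of the support of $\nu$ that share their restriction to $X_i$ with another element of the support. It is at most twice the loss of the indicator table of this support. Hence (C1) gives $\E_ic_i\leq10s/D^2\leq s/2$.

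The table $\nu[X_i]$ has at least $2s-c_i$ entries of absolute value at least $r$. At most $s$ of them lie in the support of $\mu_{X_i}$. Thus $\err(\nu)\geq\E_i(s-c_i)r\geq sr/2$, and the claim follows.

By the minimality of $\lambda$ and since $D\geq1400$,
\[
a\leq\err(\nu')\leq7\err(\nu)\leq700D\eta+a/2.
\]
So $a\leq1400D\eta$. The first claim of Lemma~\ref{lem-contract}, for the residual tables, now gives $\|\mu_{Y_j}-\lambda[Y_j]\|_1\leq2(a+\eta)\leq3000D\eta$.
\end{proof}

\subsection{The Recursive Construction}
\label{sec-rec}

Our lossless families come from the following expanders.

\begin{theorem}[{\citealp[Theorem 3.3]{GUV09}}]
\label{the-guv}
Let $E$ be an irreducible polynomial of degree $D$ over $\F_K$, and let $h\geq2$ and $r\geq1$ be integers. For $y\in\F_K$ and a polynomial $f$ over $\F_K$ of degree less than $D$, put $C_y(f)=\big((f^{h^j}\bmod E)(y)\big)_{j=0}^{r-1}$. Every set $S$ of at most $h^r$ such polynomials satisfies
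\[
\sum_{y\in\F_K}|C_y(S)|\geq\big(K-(D-1)(h-1)r\big)|S|.
\]
\end{theorem}

If $K$ and $h$ are powers of two, each $C_y$ is $\F_2$-linear, as observed by \citet{Che10}. In this case $E$ can be found deterministically in time $\mathrm{poly}(D,\log K)$ \citep{Sho90}.

\begin{lemma}
\label{lem-lossless}
Let $D$ be an integer with $\rho\leq D\leq N$. There is $K=K(D)\leq D^{12\kappa}$ such that, for every space $F$ of dimension at most $D$, one can compute in time $\mathrm{poly}(N)$ a $(\Lambda,D^{-3})$-lossless family of $K$ subspaces of dimension at most $\rho-3-\log K$.
\end{lemma}

\begin{proof}
Let $g$ be the least power of two with $g\geq D^5$. Put $h=g^\kappa$, $K=g^{\kappa+1}$ and $r=\lceil\kappa\omega/\log h\rceil\leq D$. Then $K\leq D^{12\kappa}$, $h^r\geq\Lambda$ and $Dhr\leq K/D^3$. Embed $F^*$ linearly in the polynomials of Theorem~\ref{the-guv}. Each output bit of $C_y$ is a linear function on $F^*$, that is, an element of $F$. Let $R_y$ be the span of these elements. Then
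\[
\dim R_y\leq r\log K\leq(\kappa+1)\omega+\log K\leq\rho-3-\log K.
\]

List the support of a $\Lambda$-sparse table $\mu$ as $v_1,v_2,\dots$, in nonincreasing order of $|\mu|$. Let $p_i$ be the probability over $y$ that $v_i$ agrees on $R_y$ with an earlier element. Theorem~\ref{the-guv}, applied to $\{v_1,\dots,v_j\}$, gives $\sum_{i\leq j}p_i\leq j/D^3$ for every $j$. Summation by parts yields $\E_y\loss(\mu,R_y)=\sum_ip_i|\mu(v_i)|\leq\|\mu\|_1/D^3$.
\end{proof}

Next we build cubes whose planes have smaller dimension than the given space. A tensor construction reduces large dimensions quickly. An additive construction then brings the dimension close to $\rho$. For an integer $D$ with $\rho+3\omega<D\leq N$, define
\[
D'=\begin{cases}\lfloor D^{5/6}\rfloor,&\text{if }D\geq(4\rho)^6,\\ \rho+2\lceil(D-\rho)/3\rceil,&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem-cube}
Let $V\subseteq\F_2^{8N}$ have dimension at most $D$. Let $\mathcal O$ be a nonempty list of at most $Q$ subspaces of $V$, each of dimension at most $\rho$. In time $\mathrm{poly}(N)$ one can compute a subspace $\hat V\supseteq V$ of $\F_2^{8N}$ and, for each $O\in\mathcal O$, a $D$-cube on $\hat V$ with $K(D)$ planes per family, such that all planes have dimension at most $D'$, the family $(X_i)$ does not depend on $O$, and $O\subseteq Y_1$.
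\end{lemma}

\begin{proof}
\textbf{First, let $D\geq(4\rho)^6$.} Put $b=\lceil D^{1/3}\rceil$ and $U=\F_2^b$. Note that $\rho\leq b$, $2b\leq b^2\leq D$ and $b^3\leq8N$. Take a family $(R_i)$ for $U$ from Lemma~\ref{lem-lossless}, and enlarge its members to dimension exactly $\rho$. Choose $\hat V\supseteq V$ of dimension $b^3$ and identify it with $U\otimes W$, where $\dim W=b^2$.

Each element of $U\otimes W$ is a sum of at most $b$ pure tensors. So $O\subseteq U\otimes W_O$ for a subspace $W_O$ of dimension at most $\rho b$. Identify $W$ with $U\otimes U$, depending on $O$, so that $W_O\subseteq R_1\otimes U$. Put
\[
X_i=R_i\otimes U\otimes U,\qquad Y_j=U\otimes R_j\otimes U,\qquad Z_k=U\otimes U\otimes R_k.
\]
Then $X_i=R_i\otimes W$ does not depend on $O$, and $O\subseteq Y_1$. Each plane has dimension $\rho b^2\leq4\rho D^{2/3}\leq D^{5/6}$.

In (C1), the space $F$ is a tensor product with the factor $U$ at the position of the unused family. A value of $F$ is thus a list of at most $b^2$ values of $U$, and intersecting with the $i$-th plane restricts each of them to $R_i$. Decode each member of the list with the decoder of the corresponding marginal of $|\mu|$. The expected loss is at most $b^2D^{-3}\|\mu\|_1\leq D^{-2}\|\mu\|_1$.

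For (C2), call $j$ good if $y_j$ disagrees with at most a $2\theta$ fraction of the $x_i$. At least half of the indices $j$ are good. The good $R_j$ span $U$. Otherwise a nonzero value $v'$ of $U$ would vanish on all of them, and the indicator table of $\{0,v'\}$ would have expected loss at least $1/2>2D^{-3}$. So $U$ has a basis $f_1,\dots,f_b$ with $f_r\in R_{j_r}$ and each $j_r$ good. Define a value of $\hat V=\bigoplus_rU\otimes f_r\otimes U$ by using $y_{j_r}$ on the $r$-th summand. It extends every $x_i$ that agrees with all the $y_{j_r}$. This excludes at most a $2b\theta\leq D\theta$ fraction of the indices $i$.

\textbf{Second, let $D<(4\rho)^6$.} Put $b=\lceil(D-\rho)/3\rceil>\omega$. We use a greedy fact. If the sizes of some subspaces of a space $U$ sum to at most $2^{\dim U-r}$, then some $r$-dimensional subspace $W$ meets each of them only in $0$. Indeed, while $\dim W<r$, some coset of $W$ misses all of them and can be added to $W$. This takes time polynomial in $\dim U$ and the sum of the sizes.

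Apply this fact to the family $(R_i)$ of Lemma~\ref{lem-lossless} for a space of dimension $\rho+b\leq D$. We get a $b$-dimensional subspace with a basis $\ell$, written as a column. Enlarge each $R_i$ to a complement of that subspace, and let the column $f$ be a basis of $R_1$. Then $R_i=\spn(f+A_i\ell)$ for matrices $A_i\in\F_2^{\rho\times b}$ with $A_1=0$.

Choose $\hat V\supseteq V$ of dimension $\rho+3b$. The sizes of the members of $\mathcal O$ sum to at most $Q2^\rho\leq2^{\rho+b}$. So some $2b$-dimensional $W\subseteq\hat V$ meets each of them only in $0$. Split a basis of $W$ into columns $\ell_2,\ell_3$ of length $b$. Fix a basis of $\hat V/W$, split into columns of lengths $\rho$ and $b$. For each $O$, lift these to columns $f,\ell_1$ in a complement of $W$ that contains $O$. Put
\[
X_i=\spn(f+A_i\ell_1,\ell_2,\ell_3),\quad Y_j=\spn(f+A_j\ell_2,\ell_1,\ell_3),\quad Z_k=\spn(f+A_k\ell_3,\ell_1,\ell_2).
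\]
These have dimension $\rho+2b=D'$. The plane $X_i$ contains $W$, so it does not depend on the lift. Also $Y_1\supseteq\spn(f,\ell_1)\supseteq O$.

Each $F$ in (C1) is spanned by $f'=f+\sum_{r\in I}A_{i_r}\ell_r$ and the columns $\ell_r$ with $r\notin I$, where $I$ is the set of families used. Intersecting with the $i$-th plane of a family $r\notin I$ replaces the pair $f',\ell_r$ by $f'+A_i\ell_r$ and keeps the other columns. So it suffices to decode the marginal of $|\mu|$ on $\spn(f',\ell_r)$, and (C1) follows from the losslessness of $(R_i)$.

For (C2), note that $\hat V=Z_k\oplus\spn(\ell_3)$, that $X_i=(X_i\cap Z_k)\oplus\spn(\ell_3)$, and that $\spn(\ell_3)\subseteq X_i\cap Y_j$. Choose $j$ such that $y_j$ disagrees with at most a $\theta$ fraction of the $x_i$. Extend $v$ to $\hat V$ by using $y_j$ on $\spn(\ell_3)$. The result extends every $x_i$ that agrees with $y_j$.
\end{proof}

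\begin{proof}[Proof of Theorem~\ref{the-gap}]
\textbf{The construction.} Put $D_0=N$ and $D_{t+1}=D_t'$, and stop at the first $J$ with $D_J\leq\rho+3\omega=(\kappa+5)\omega$. In the first regime, each step multiplies $\log D_t$ by at most $5/6$. In the second, each step multiplies $D_t-\rho$ by at most $3/4$, so there are $O(\log\rho)$ such steps. Hence
\begin{equation}
2^J\leq\prod_{t<J}D_t\leq N^6\cdot2^{O(\log^2\rho)}\leq N^7.\label{for-prod}
\end{equation}

At each level $t$ we keep a list of pairs $(V,O)$ of subspaces of $\F_2^{8N}$, with $O\subseteq V$, $\dim V\leq D_t$ and $\dim O\leq\rho$. We call the first components the \emph{spaces} of level $t$.

Identify the variables of $\Gamma$ with $N$ basis vectors, and let $V_0$ be their span. The values of $V_0$ are the truth assignments. Take $(R_i)$ for $V_0$ from Lemma~\ref{lem-lossless} with $D=N$. For a clause $C$, let $O_{C,i}$ be spanned by $R_i$ and the variables of $C$. Level $0$ consists of all pairs $(V_0,O_{C,i})$.

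For each space $V$ of level $t<J$, apply Lemma~\ref{lem-cube} with $D=D_t$ to $V$ and the list of all $O$ paired with it. The cube of a pair $(V,O)$ contributes the following pairs to level $t+1$:
\begin{itemize}
\item the pair $(Y_1,O)$;
\item the pairs $(P,R)$ and $(P',R)$, for every two planes $P,P'$ from different families and every member $R$ of the family that Lemma~\ref{lem-lossless} gives for $P\cap P'$ with $D=D_t$.
\end{itemize}
Each pair produces at most $7K(D_t)^3\leq D_t^{37\kappa}$ pairs. Level $0$ has at most $N^{13\kappa}$ pairs. By (\ref{for-prod}), each level has at most $N^{272\kappa}\leq Q$ pairs, as Lemma~\ref{lem-cube} requires.

Enlarge each space of level $J$ to dimension $(\kappa+5)\omega$, and let $\mathcal F$ be the resulting family. Every second component $O$ reappears at all later levels. It therefore lies in a member of $\mathcal F$, and $\mu^w_O$ is defined. Let $\mathcal L$ be given by the linear equations
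\[
\mu^w_{O_{C,i}}(v)=0\qquad\text{for all }C,\ i\text{ and all }v\in O_{C,i}^*\text{ that falsify }C.
\]
Since $Q\leq2N^{300\kappa}$, the construction takes polynomial time.

\textbf{Part (a).} Extend a satisfying assignment to a value $a$ of $\F_2^{8N}$. Each $\mu^{w^a}_O$ is supported on $a|_O$, so $w^a\in\mathcal L$.

\textbf{Part (b).} Let $\Gamma$ be unsatisfiable, and let $w\in\mathcal L$ have $w_0=1$. Suppose that every $\mu^w_F$ with $F\in\mathcal F$ is within $1/Q$ of a $Q^{\kappa-1}$-sparse table. Put
\[
s_t=2^{J-t}Q^{\kappa-1},\qquad\eta_t=\frac1Q\prod_{t\leq r<J}D_r^2.
\]
By (\ref{for-prod}), $5s_0\leq\Lambda$ and $\eta_0\leq N^{14}/Q$. We show by downward induction that each space $V$ of level $t$ carries an $s_t$-sparse table $\lambda_V$ with
\begin{equation}
\|\lambda_V[O]-\mu^w_O\|_1\leq\eta_t\qquad\text{for every pair }(V,O)\text{ of level }t.\label{for-ind}
\end{equation}
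For $t=J$, take marginals of the assumed sparse tables.

Let $t<J$, and let $V$ be a space of level $t$. Every plane $P$ of each of its cubes is a space of level $t+1$, so it carries a table $\lambda_P$. Consider two planes $P,P'$ from different families of one cube. The table $\lambda_P[P\cap P']-\lambda_{P'}[P\cap P']$ is $2s_{t+1}$-sparse. By (\ref{for-ind}) at level $t+1$, its marginal on each $R$ in the lossless family for $P\cap P'$ has norm at most $2\eta_{t+1}$. So by (\ref{for-rip}) the tables on this cube are $4\eta_{t+1}$-consistent.

All the cubes of $V$ share the planes $X_i$ and their tables. Hence one $2s_{t+1}$-sparse table $\lambda$ on $\hat V$ serves as the minimizer in Theorem~\ref{the-glue} for all of them. In the cube of $(V,O)$ we have $O\subseteq Y_1$, and therefore
\[
\|\lambda[O]-\mu^w_O\|_1\leq\|\lambda[Y_1]-\lambda_{Y_1}\|_1+\|\lambda_{Y_1}[O]-\mu^w_O\|_1\leq(12000D_t+1)\eta_{t+1}\leq\eta_t.
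\]
The last step uses that $D_t>\rho$ is large. Taking $\lambda_V=\lambda[V]$ completes the induction.

Finally, let $\lambda$ be the table on $V_0$ from level $0$. Let $\lambda^C$ keep only its entries at assignments that falsify $C$. A value of $O_{C,i}$ determines whether $C$ is falsified, and $\mu^w_{O_{C,i}}$ vanishes at the falsifying values. So (\ref{for-ind}) gives
\[
\|\lambda^C[R_i]\|_1\leq\|\lambda^C[O_{C,i}]\|_1\leq\eta_0\qquad\text{for all }i.
\]
By (\ref{for-rip}), $\|\lambda^C\|_1\leq2\eta_0$. Every assignment falsifies some clause, so $\|\lambda\|_1\leq2N\eta_0$. But the entries of $\mu^w_{O_{C,i}}$ sum to $1$, so (\ref{for-ind}) also gives $\|\lambda\|_1\geq1-\eta_0$. These bounds contradict $\eta_0\leq N^{14}/Q$.
\end{proof}

\section{Discussion}

Unless P$=$NP, the poisoned fraction that an efficient linear defense can tolerate in the worst case lies between $\Omega(\gamma)$ and $\gamma^{1-\epsilon}$, for every fixed $\epsilon>0$. This applies to robust optimization and also to any sanitization step followed by a linear SVM. Better guarantees therefore need assumptions on the data or on the attacker, such as those in the DBSCAN analysis of \citet{DYH21}.

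Two questions remain. Our bound fixes the exponent but not the lower-order factors, so it does not decide whether the gain of $\sqrt{\log(1/\gamma)}$ by \citet{LS11} is the best possible. Our proofs also restrict the form of the output classifier. They say nothing about arbitrary classifiers, or about the Gaussian kernel.

\end{document}
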